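# Under Integrating Feedback Inhibition and Memoryless Input, STDP Ascends a Hypergeometric Mean of Likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Nessler, Pfeiffer, Buesing and Maass showed that spike-timing-dependent plasticity (STDP) in a winner-take-all circuit ascends the log-likelihood of a mixture model, provided that inhibition makes the firing rate independent of the input. We ask what the circuit learns when inhibition sees only the circuit's spikes. We compute the sampling bias exactly for finite Markov inputs and an inhibition that jumps at each spike and recovers linearly. If the input is memoryless, meaning that it is redrawn at Poisson times, STDP still has an objective: the geometric mean of the likelihoods is replaced by Carlson's hypergeometric mean. Weights that stay bounded converge almost surely to its critical set. The distribution that maximizes this objective discards exactly the patterns whose probability does not exceed an explicit threshold. The threshold is positive if and only if the input is redrawn faster than inhibition recovers. Memoryless inputs are the only finite Markov inputs for which the sampled distribution is a gradient, and in an explicit example an arbitrarily weak preferred order of patterns makes the weights oscillate. Finally, spike times suffice to remove the bias exactly. For memoryless input of known rate, one function of the last interspike interval does so under any inhibition that meets a moment condition and a non-degeneracy condition on the intervals. For any finite Markov input with known relaxation modes, a filter of past intervals does so if firing is sufficiently regular.

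## Author Summary

A circuit that learns at its own spikes chooses its own training data. Familiar stimuli drive it harder, so they are sampled more often and become still more familiar. Inhibition opposes this, but it can react only after spikes have occurred. We solve a model of this loop. When stimuli arrive without memory, the circuit optimizes a definite, distorted goal. It exaggerates common stimuli and, if they change quickly enough, its best model ignores rare ones. When stimuli tend to follow a cycle, learning may never settle. We also show how a synapse that knows the time scale of memoryless stimuli can cancel the distortion, by learning more from spikes that end a long silence.

## Introduction

In spike-based Expectation Maximization (SEM) [1], each output spike of a winner-take-all (WTA) circuit has two jobs. The identity of the firing neuron samples a hidden cause, and the time of the spike selects the input from which the synapses learn. The first job is done correctly under any common inhibition. The second is done correctly if the total firing rate is independent of the input.

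An inhibition that reads all membrane potentials instantly would ensure this independence. Nessler et al. regard such a mechanism as implausible and use spike-triggered feedback in their simulations, while their convergence theorem assumes unbiased samples. They show that the firing rate reweights the input distribution, warn that the resulting positive feedback might prevent convergence, and leave its analysis and remedy open.

This suggests a sharper question. *With inhibition driven by its own spikes, does the circuit still optimize anything, and if so, what?* There is no evident reason why it should, since the sampled distribution depends on both the weights and the history of the input.

We answer the question for inhibition that integrates the output spikes. Such inhibition divides the present likelihood by a running average of past likelihoods. For memoryless input, the recent past is a Dirichlet random distribution and the present pattern is a sample from it. This makes the biased update an exact gradient. We determine the maximizer of the new objective, show that the gradient structure characterizes memoryless input, and construct learning rules that recover the true likelihood from biased spikes. To our knowledge these are the first convergence results for SEM that account for the sampling bias of feedback inhibition under changing input.

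## Results

We first define the circuit and compute what it samples. We then identify what it learns, when learning fails, and how the bias can be corrected. All proofs are in Methods.

### The circuit with feedback inhibition

We use the network of [1], with its weight offset set to zero. The input neurons form $m$ groups $G_j$, one for each discrete input variable. A pattern $y$ is a binary vector with exactly one active neuron per group. Output neuron $k\in\{1,\dots,K\}$ fires at rate $e^{u_k(y(t))-I(t)}$, where $u_k(y)=w_{k0}+\sum_i w_{ki}y_i$ and $I$ is the common inhibition. The total rate is

$$R(t)=f_w(y(t))\,e^{-I(t)},\qquad f_w(y)=\sum_k e^{u_k(y)} .$$

A spike comes from neuron $k$ with probability $q_k(y)=e^{u_k(y)}/f_w(y)$. On the manifold of normalized weights,

$$\mathcal H=\Big\{w:\ \sum_k e^{w_{k0}}=1,\ \ \sum_{i\in G_j}e^{w_{ki}}=1\ \text{ for all }k,j\Big\},$$

the drive $f_w(y)$ is the likelihood $p(y|w)$ of a multinomial mixture.

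**Plasticity.** At the $n$-th spike of the circuit, at time $t_n$, the weights change by $w^{(n)}=w^{(n-1)}+\eta_n g_n\Delta w$, with

$$\Delta w_{ki}=z_k\,(y_ie^{-w_{ki}}-1),\qquad \Delta w_{k0}=z_ke^{-w_{k0}}-1. \tag{1}$$

Here $z_k$ indicates the neuron that fired. The *gate* $g_n>0$ is common to all synapses, and $g_n=1$ is the rule of [1]. The learning rates are deterministic and nonincreasing, with $\sum\eta_n=\infty$ and $\|\eta\|^2:=\sum\eta_n^2<\infty$. We write $h_w(y)$ for the mean of (1) given $y$, obtained by replacing $z_k$ with $q_k(y)$.

In [1] the weights are kept bounded by clipping. We do not clip, and we state convergence on the event that the weights stay bounded. Theorem 3 shows that this proviso cannot simply be dropped.

**Input.** The input $y(t)$ is a stationary, irreducible, continuous-time Markov chain on a finite set $\mathcal Y$ of at least two patterns. It has generator $Q$ and stationary law $p^*$. We call it *memoryless with rate $\rho$* if it is redrawn independently from $p^*$ at the times of a Poisson process of rate $\rho$. For a measure $P$ and a function $f$ on $\mathcal Y$ we write $P(f)=\sum_yP(y)f(y)$.

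**Inhibition.** In Theorems 1–4, each spike raises the inhibition by $\kappa>0$, and between spikes the inhibition falls with slope $c>0$. We allow it to gate plasticity with an exponent $\beta\ge0$. With $N$ counting the spikes,

$$dI=-c\,dt+\kappa\,dN,\qquad g_n=e^{-\beta I(t_n-)} . \tag{2}$$

Ordinary STDP is the case $\beta=0$. For constant drive, $N$ is the self-correcting point process of [2].

### Integrating inhibition normalizes over time

Define the distribution of recently seen patterns and the recent average drive by

$$P_t=c\int_0^\infty e^{-cs}\,\delta_{y(t-s)}\,ds,\qquad A(t)=P_t(f_w).$$

**Theorem 1.** *Assume (2).*

*(a) For fixed weights, in the stationary regime,*

$$\mathbb E\big[R(t)e^{-\beta I(t)}\,\big|\,y(\cdot)\big]=\frac c\kappa\,b_\beta\,\frac{f_w(y(t))}{A(t)^{1+\beta}}, \tag{3}$$

*where $b_\beta>0$ depends only on $\beta,c,\kappa$, and $b_0=1$.*

*(b) Define the sampled distribution and the mean update by*

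$$\nu_f(y)=\frac{\mathbb E\big[\mathbf 1_{\{y(0)=y\}}\,f(y)\,P_0(f)^{-1-\beta}\big]}{\mathbb E[P_0(f)^{-\beta}]},\qquad F(w)=b_\beta\,\mathbb E[P_0(f_w)^{-\beta}]\;\nu_{f_w}(h_w). \tag{4}$$

*During learning, $w^{(n)}=w^{(n-1)}+\eta_nF(w^{(n-1)})+e_n$, where $\sum e_n$ converges almost surely on the event that the weights stay bounded.*

For $\beta=0$, the trial-averaged rate is exactly $(c/\kappa)\,f_w(y(t))/A(t)$. Ideal inhibition would divide by the present drive, whereas feedback divides by its running average. The distribution $\nu_f$ does not depend on $\kappa$, so raising the firing rate by weakening each inhibitory event does not reduce the bias.

### STDP ascends a hypergeometric mean

Let the input be memoryless and put $\alpha=\rho/c$. This is the expected number of redraws while the inhibition recovers by one unit. For $P$ with the Dirichlet law $\mathrm{Dir}(\alpha p^*)$, define

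$$\Psi_{\alpha,0}(f)=\mathbb E\log P(f),\qquad \Psi_{\alpha,\beta}(f)=-\frac1\beta\log\mathbb E\big[P(f)^{-\beta}\big]\quad(\beta>0).$$

Then $e^{\Psi_{\alpha,\beta}(f)}$ is Carlson's hypergeometric mean of the numbers $f(y)$ with weights $p^*(y)$ [3]. On $\mathcal H$ set

$$L_{\alpha,\beta}(w)=\Psi_{\alpha,\beta}\big(p(\cdot|w)\big),\qquad L(w)=\sum_yp^*(y)\log p(y|w).$$

**Theorem 2.** *Assume (2) and memoryless input.*

*(a) We have $\nu_f(y)=\partial\Psi_{\alpha,\beta}/\partial\log f(y)$. On $\mathcal H$, the field $F$ is a positive multiple of a Riemannian gradient of $L_{\alpha,\beta}$.*

*(b) Almost surely on the event that they stay bounded, the weights converge to the set of critical points of $L_{\alpha,\beta}$ on $\mathcal H$. If they start sufficiently near a nondegenerate local maximum, they converge to it with probability at least $1-C\|\eta\|$.*

*(c) $L_{\alpha,\alpha}=L$.*

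Here and below, $C$ denotes constants that do not depend on the learning rates.

For ordinary STDP the objective tends to $L$ as $\alpha\to0$. As $\alpha\to\infty$ it tends to the logarithm of the arithmetic mean of the likelihoods, which rewards putting all probability on a most common pattern.

Part (c) gives a first remedy. If inhibition suppresses plasticity by the factor $e^{-\alpha I}$, the circuit ascends the true log-likelihood, however fast the input is redrawn. A mistuned exponent changes the objective but preserves the gradient structure.

### Rare patterns are discarded at a sharp threshold

To separate the effect of inhibition from the limits of the mixture model, we maximize $\Psi_{\alpha,\beta}(\mu)$ over all distributions $\mu$ on $\mathcal Y$.

**Theorem 3.** *Let $0\le\beta<\alpha$. The maximizer $\hat\mu$ is unique. Its support is $\{y:p^*(y)>\tau\}$, where $\tau\in\mathbb R$ is determined by*

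$$\sum_y\big(p^*(y)-\tau\big)_+=\frac{1+\beta}{\alpha}. \tag{5}$$

*On this support, $\hat\mu(y)/p^*(y)$ is strictly increasing in $p^*(y)$.*

*In the setting of Theorem 2, suppose that there is one input variable and that all of its values occur. Then $p(\cdot|w^{(n)})\to\hat\mu$ almost surely on the event that the weights stay bounded. If some pattern has $p^*(y)\le\tau$, the weights are almost surely unbounded.*

Ordinary STDP therefore has a transition at $\alpha=1$. For $\alpha\le1$ the optimum retains every pattern, whatever $p^*$ is. For $\alpha>1$ the threshold is positive. With $p^*=(0.1,0.2,0.3,0.4)$, the three rarer patterns disappear in turn at $\alpha=5/3$, $10/3$ and $10$.

The distortion can be large before anything disappears. For $p^*=(0.9,0.1)$, $\alpha=1$ and $\beta=0$, the optimum gives the second pattern a probability of about $0.001$.

### Temporal order can prevent convergence

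**Theorem 4.** *Assume (2) with $\beta=0$.*

*(a) There is a function $\Psi$ with $\nu_f(y)=\partial\Psi/\partial\log f(y)$ for all positive $f$ if and only if the input is memoryless.*

*(b) For one output neuron and six binary input variables, there are four-state inputs, with generators arbitrarily close to a memoryless one, for which $\dot w=F(w)$ has a nonconstant periodic orbit. From an open set of initial weights, with probability at least $1-C\|\eta\|$, the weights stay bounded and do not converge.*

Thus the failure suspected in [1] does occur, and it does not require runaway weights.

### Spike times suffice to remove the bias

We now drop assumption (2). A *timing rule* is any increasing sequence of finite stopping times $0=t_0<t_1<\cdots$, for a filtration in which the input is Markov with generator $Q$. At $t_n$, the firing neuron is drawn from $q(y(t_n))$. This covers any common inhibition that keeps the circuit firing and cannot foresee the input, whether it is leaky, delayed, noisy or externally modulated. Put $D_n=t_n-t_{n-1}$.

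**Theorem 5.**

*(a) Let the input be memoryless with rate $\rho$, and use the gate*

$$g_n=e^{\rho D_n}-1. \tag{6}$$

*Assume that $\sum\eta_nD_n=\infty$ almost surely, and that the second moments of $e^{\rho D_n}$ are uniformly bounded until the weights leave any given bounded set. Then, almost surely on the event that they stay bounded, the weights converge to the set of critical points of the true log-likelihood $L$ on $\mathcal H$.*

*(b) Conversely, suppose that a function $g>0$ satisfies*

$$\frac{\sum_{n\le N}g(D_n)\,\delta_{y(t_n)}}{\sum_{n\le N}g(D_n)}\longrightarrow p^*\quad\text{almost surely}$$

*for every timing rule whose intervals take at most two values. Then the input is memoryless and $g$ is a multiple of (6).*

*(c) Let $Q$ be arbitrary. For every $D_*>0$ outside a discrete set there are $\varepsilon>0$ and a gate, computed from past intervals and the minimal polynomial of $Q$, with the following property. For every timing rule with $|D_n-D_*|\le\varepsilon$ for all $n$, the gate stays in $[1/2,3/2]$ and the conclusion of (a) holds.*

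The conditions in (a) hold, for example, if the circuit has an absolute refractory period and its rate exceeds a constant larger than $2\rho$ once it has been silent for a fixed time. In (c) the jitter may depend on the input in any causal way, and the remaining bias is zero. Neither gate uses $p^*$ or a membrane potential.

## Discussion

Independence between firing rate and input is not necessary for SEM to ascend the likelihood. Under the conditions of Theorems 2(c) and 5, a single modulatory signal computed from the circuit's spike times replaces it. Without such a signal, the outcome depends on the temporal structure of the input, even though the mixture model itself has no notion of time.

The results have limits. Theorems 1–4 use linear recovery of inhibition, whereas the simulations in [1] use exponential recovery with noise. As in the convergence theorem of [1], each input group has exactly one active neuron. The corrections require knowledge of the input's time scales. Convergence is to critical sets and is conditional on boundedness, apart from the local statement in Theorem 2(b). We do not know whether the regularity assumption in Theorem 5(c) can be removed.

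### Prior related work

Later theories of WTA learning have mostly kept an ideally normalized output [6–9]. In [7], importance weights derived from that ideal inhibition modulate plasticity in order to correct the forward sampling of hidden state sequences. This is the closest precedent we know for our gates. Spike-triggered lateral inhibition is treated in [10,11] through the network's equilibrium distribution for a given input. The bias studied here arises from the transients between inputs.

Trial-averaged responses of adapting neurons are approximated for general adaptation kernels in [12]. Equation (3) is exact for the integrating kernel. Its deterministic counterpart is fold-change detection by integral feedback [13].

The Dirichlet law of $P_t$ for memoryless input is known. It is the stick-breaking construction [4], and the process $(P_t,y(t))$ is studied in [14]. The hypergeometric mean is due to Carlson [3], and the identity behind Theorem 2(c) is classical [3,5]. The contribution here is that a feedback circuit ascends this mean, and that the underlying gradient identity holds for no other finite Markov input.

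The optimality conditions used for Theorem 3 are those of optimal portfolios [15]. Estimation for Markov processes observed at state-dependent times is studied in [16]. Our treatment of the learning noise follows the Poisson-equation method [17].

### Experimentally testable predictions

If feedback inhibition acts as an integrator, the population response to a change of stimulus should follow (3). In particular, it should depend only on ratios of drives.

If plasticity is ungated, speeding up a memoryless stimulus sequence, with unchanged stimulus probabilities, should remove stimuli from a flexible learned representation in the order given by (5).

If circuits compensate, plasticity should be larger for spikes that end a long silence of the local population. A dependence with this sign has been reported for a neuron's own preceding interval [18]. That dependence saturates, unlike (6).

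## Methods

### Tools from stochastic approximation

**Lemma 1.** *Let $F$ be smooth and $w^{(n)}=w^{(n-1)}+\gamma_nF(w^{(n-1)})+e_n$, with $\gamma_n>0$.*

*(i) Suppose that the sequence is bounded, $\gamma_n\to0$, $\sum\gamma_n=\infty$ and $\sum e_n$ converges. Then its limit set is compact and invariant under $\dot w=F(w)$. Suppose also that a continuous function on this set increases strictly along nonconstant orbits, and that its values at the zeros of $F$ form a set with empty interior. Then the limit set consists of zeros of $F$.*

*(ii) Let $W$ be compact, forward invariant, and mapped into its interior by the time-one flow. Let $W'$ be a bounded neighborhood of $W$. There is $\delta>0$ such that a sequence started in $W$ never leaves $W'$, provided that $\gamma_n\le\delta$ and the partial sums of $e_n$, up to the first exit, have norm at most $\delta$.*

*Proof.* Part (i) is [19, Proposition 4.1, Theorem 5.7 and Proposition 6.4]. For (ii), cut the sequence into blocks on which $\sum\gamma_n\in[1,1+\delta]$. By Gronwall's inequality, a block started in $W$ stays within $C\delta$ of the flow. The flow ends the block in the time-one image of $W$, which is a compact subset of the interior. For small $\delta$ the block therefore stays in $W'$ and ends in $W$. ∎

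For a compact box $B$, let $N_B$ be the first $n$ with $w^{(n)}\notin B$.

**Lemma 2.** *Suppose that, for $n\le N_B$,*

$$e_n=\eta_n\big[M_n+\psi_{n-1}(w^{(n-1)})-\psi_n(w^{(n-1)})\big], \tag{7}$$

*where the $M_n$ are martingale differences and the $\psi_n$ are random functions. Suppose that $|M_n|$, $\sup|\psi_n|$, the Lipschitz constant of $\psi_n$ and $|w^{(n)}-w^{(n-1)}|/\eta_n$ are all at most $Z_n$, where $\sup_n\mathbb E[Z_n^2;\,n\le N_B]<\infty$. Then $\sum_{n\le N_B}e_n$ converges almost surely, and the supremum of the norms of its partial sums has mean at most $C(\|\eta\|+\|\eta\|^2)$.*

*Proof.* The martingale part is bounded in $L^2$ by $C\|\eta\|$, so the martingale convergence theorem and Doob's inequality apply. The rest, summed up to $N\le N_B$, equals

$$\eta_1\psi_0(w^{(0)})-\eta_{N+1}\psi_N(w^{(N)})-\sum_{n=1}^N(\eta_n-\eta_{n+1})\psi_n(w^{(n)})+\sum_{n=1}^N\eta_n\big[\psi_n(w^{(n)})-\psi_n(w^{(n-1)})\big].$$

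The two series have expected absolute sums at most $C\eta_1$ and $C\|\eta\|^2$. Since $\mathbb E\sum_{n\le N_B}\eta_n^2Z_n^2\le C\|\eta\|^2$, the second term tends to zero on $\{N_B=\infty\}$, and its supremum has mean at most $C\|\eta\|$. ∎

**Lemma 3.** *Let $F(w)=b(w)\,\nu_{f_w}(h_w)$, where $b>0$ is smooth and the probability vector $\nu_f$ is the gradient in $\log f$ of a smooth function $\Psi$. Then on $\mathcal H$, $F$ is $b$ times the gradient of $\Psi(f_w)$ in the metric $\sum_\iota e^{w_\iota}dw_\iota^2$, where $\iota$ runs over all weights. Nondegenerate local maxima on $\mathcal H$ are linearly stable zeros of $F$. Every sequence as in the first sentence of Lemma 1(i) converges to the critical set of $\Psi(f_w)$ on $\mathcal H$.*

*Proof.* We follow the two-step argument of [1]. Put $n_k=\nu_{f_w}(q_k)>0$ and $n_{ki}=\nu_{f_w}(q_ky_i)$. Then

$$e^{w_{k0}}F_{k0}=b\,(n_k-e^{w_{k0}}),\qquad e^{w_{ki}}F_{ki}=b\,(n_{ki}-n_ke^{w_{ki}}). \tag{8}$$

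We have $\sum_kn_k=1$ and $\sum_{i\in G_j}n_{ki}=n_k$. Hence the defects $\sum_ke^{w_{k0}}-1$ and $\sum_{i\in G_j}e^{w_{ki}}-1$ decay along the flow at rates $b$ and $bn_k$. So $\mathcal H$ is invariant, and running time backwards shows that it contains every compact invariant set.

For a vector $v$ tangent to $\mathcal H$, the chain rule and (8) give

$$d\,\Psi(f_w)[v]=\sum_kn_kv_{k0}+\sum_{k,i}n_{ki}v_{ki}=b^{-1}\sum_\iota e^{w_\iota}F_\iota v_\iota .$$

This is the gradient property. Together with the decay of the defects, it gives linear stability. By Sard's theorem the critical values have empty interior, so Lemma 1(i) gives convergence. ∎

### Details to Integrating inhibition normalizes over time

**The stationary regime.** Consider a process $J$ that falls with slope one and jumps up by $\kappa$ at rate $e^{-J}$. The values of $e^{-J}$ just before its jumps satisfy $U_n=e^{-\kappa}U_{n-1}+E_n$, with independent standard exponential variables $E_n$. This recursion has the stationary solution $U_*=\sum_{j\ge0}e^{-\kappa j}E_{-j}$. The intervals between jumps are $\kappa+\log(U_n/U_{n-1})$ and have mean $\kappa$. Palm inversion therefore gives a stationary version of $J$, with jump rate $1/\kappa$ and

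$$\mathbb E\,e^{-(1+\beta)J}=\mathbb E[U_*^\beta]/\kappa .$$

Take this version independent of the input, write $f=f_w$, and define

$$\sigma(t)=\int_0^t\frac{c\,f(y(s))}{A(s)}\,ds,\qquad I(t)=\log\frac{A(t)}c+J(\sigma(t)).$$

Since $\dot A=c(f-A)$, between jumps we have $\dot I=c(f-A)/A-cf/A=-c$. Jumps occur at rate $\dot\sigma e^{-J}=fe^{-I}$. So $I$ solves (2). For each $t$, the shifted process $J(\sigma(t)+\cdot)$ is again a stationary copy of $J$ independent of the input. The solution is therefore stationary, and (3) follows with $b_\beta=c^\beta\,\mathbb E[U_*^\beta]$. Its uniqueness follows from the ergodicity proved next.

Stationarity also gives $\mathbb E[\dot AA^{-1-\beta}]=0$, that is, $\mathbb E[fA^{-1-\beta}]=\mathbb E[A^{-\beta}]$. Hence $\nu_f$ is a probability distribution.

**The chain at spike times.** Now put $U_n=e^{-I(t_n-)}$ and $X_n=(y(t_n),U_n)$, with $X_0=(y(0),e^{\kappa-I(0)})$. After a spike in state $(y,U)$, the quantity $e^{-I}$ grows from $U'=e^{-\kappa}U$ and reaches $v$ after time $t(v)=c^{-1}\log(v/U')$. In the clock $v$, the hazard of a spike is $f/c$. The transition kernel $\mathsf T_w$ thus has, at $(y',v)$ with $v>U'$, the density

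$$\mathbb E_y\Big[\mathbf 1_{\{y(t(v))=y'\}}\,\frac{f_w(y')}{c}\,\exp\Big(-\frac1c\int_{U'}^v f_w\big(y(t(v'))\big)\,dv'\Big)\Big].$$

Fix a box $B$, on which $0<f_-\le f_w\le f_+$, and let $V_p=1+U^p$ for $p\ge1$. Three bounds hold uniformly for $w\in B$.

1. We have $U_n\le e^{-\kappa}U_{n-1}+cE_n/f_-$. Hence $\mathsf T_wV_p\le\lambda_pV_p+C_p$ with $\lambda_p<1$.
2. If $U\le M$ and $v\in[M,M+1]$, then $t(v)\ge\kappa/c$. All transition probabilities of the input are bounded below for such times. So the density is bounded below on this set, for each $M$.
3. The $w$-derivative of the density is at most $C(1+v-U')e^{-f_-(v-U')/c}$. Hence $w\mapsto\mathsf T_w$ is Lipschitz for the operator norm induced by $\|\varphi\|=\sup|\varphi|/V_p$.

Harris' theorem [20] states that a drift bound as in 1, together with a minorization on sublevel sets as in 2, yields a unique invariant law $\pi_w$ and the estimate $\|\mathsf T_w^n\varphi-\pi_w(\varphi)\|\le C\vartheta^n\|\varphi\|$. Here $C$ and $\vartheta<1$ depend only on the constants in those bounds. So $\mathrm{Id}-\mathsf T_w$ has a uniformly bounded inverse on functions modulo constants. By bound 3 and the resolvent identity, this inverse is Lipschitz in $w$.

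**The learning noise.** Let $H_w(y,U)=U^\beta h_w(y)$ and $p=\max(1,\beta)$. The Palm law of $X$ in the stationary regime is invariant for $\mathsf T_w$, so it equals $\pi_w$. Dividing (3) by the mean rate $c/\kappa$ gives $\pi_w(H_w)=F(w)$. Thus

$$\varphi_w-\mathsf T_w\varphi_w=H_w-F(w)$$

has a solution, normalized to vanish at one fixed state, that is bounded and Lipschitz in $w\in B$ for the norm above. Put $\psi_n(w)=\mathsf T_w\varphi_w(X_n)$, extended beyond $B$ by projecting $w$ onto $B$. With $w=w^{(n-1)}$, equation (7) holds for

$$M_n=\big[g_n\Delta w-H_w(X_n)\big]+\big[\varphi_w(X_n)-\mathsf T_w\varphi_w(X_{n-1})\big].$$

Both brackets have conditional mean zero. We may take $Z_n=C(V_p(X_{n-1})+V_p(X_n))$, whose second moments are bounded by the drift bound for $V_{2p}$. Lemma 2, applied to an increasing sequence of boxes, proves Theorem 1(b). ∎

### Details to STDP ascends a hypergeometric mean

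The time since the last redraw is exponential with rate $\rho$. Hence

$$P_0=V\delta_{y(0)}+(1-V)P',$$

where $V\sim\mathrm{Beta}(1,\alpha)$, $y(0)\sim p^*$ and $P'$ are independent, and $P'$ has the law of $P_0$. Iterating gives the stick-breaking construction, so $P_0\sim\mathrm{Dir}(\alpha p^*)$ [4].

Given $y(0)=y$, the same formula shows that $P_0\sim\mathrm{Dir}(\alpha p^*+\delta_y)$. This law has density $P(y)/p^*(y)$ relative to $\mathrm{Dir}(\alpha p^*)$. Therefore $\Pr(y(0)=y\mid P_0)=P_0(y)$, and (4) becomes

$$\nu_f(y)=\frac{\mathbb E[P(y)f(y)P(f)^{-1-\beta}]}{\mathbb E[P(f)^{-\beta}]}=\frac{\partial\Psi_{\alpha,\beta}}{\partial\log f(y)} .$$

Theorem 1(b) and Lemma 3 now give part (a) of Theorem 2 and the first claim of (b).

A linearly stable zero has arbitrarily small trapping ellipsoids $W$, with neighborhoods $W'$ that contain no other zero. Lemma 1(ii), Lemma 2 and Markov's inequality give the second claim of (b). We may assume here that $\eta_1\le\|\eta\|\le\min(\delta,1)$, because otherwise the bound is trivial for large $C$.

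For (c), take independent gamma variables $G(y)$ with shapes $\alpha p^*(y)$. Their sum has shape $\alpha$ and is independent of the normalized vector, which has the law of $P$. Computing $\mathbb E\,e^{-sG(f)}$ in two ways gives

$$\mathbb E\big(1+sP(f)\big)^{-\alpha}=\prod_y\big(1+sf(y)\big)^{-\alpha p^*(y)} .$$

Multiply by $s^\alpha$ and let $s\to\infty$. This yields $\Psi_{\alpha,\alpha}(f)=p^*(\log f)$. ∎

### Details to Rare patterns are discarded at a sharp threshold

**Optimality conditions.** Put $a_y=\alpha p^*(y)$ and $a(S)=\sum_{y\in S}a_y$. We must minimize $\mathcal E(\mu)=\mathbb E[P(\mu)^{-\beta}]$, or $\mathcal E(\mu)=-\mathbb E\log P(\mu)$ if $\beta=0$. This functional is lower semicontinuous, finite for positive $\mu$, and strictly convex where it is finite. It therefore has a unique minimizer on each face of the simplex on which it is not identically infinite. Define

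$$d_y(\mu)=\frac{\mathbb E[P(y)P(\mu)^{-1-\beta}]}{\mathbb E[P(\mu)^{-\beta}]} .$$

A point with $\mathcal E(\mu)<\infty$ is the minimizer on a face if and only if $d_y(\mu)\le1$ for all vertices $y$ of that face. Necessity follows by monotone convergence of the difference quotients towards $\delta_y$. Sufficiency follows from the tangent inequality for the convex integrand. Since $\sum_y\mu(y)d_y(\mu)=1$, such a point has $d_y=1$ on its support.

**An explicit criterion.** Let $\mu$ have support $S$, with $\mathcal E(\mu)<\infty$ and $d_y=1$ on $S$. If $S\ne\mathcal Y$, the mass $P(S)\sim\mathrm{Beta}(a(S),a(S^c))$ and the normalized restrictions $P^S$ and $P^{S^c}$ are independent. Summing the equations $d_y=1$ over $S$ gives

$$\mathbb E[P^S(\mu)^{-1-\beta}]=|S|\;\mathbb E[P^S(\mu)^{-\beta}].$$

For $y\notin S$, evaluating the beta integrals then gives

$$d_y(\mu)=|S|\,\frac{a_y}{a(S^c)}\,\frac{\mathbb E[(1-P(S))P(S)^{-1-\beta}]}{\mathbb E[P(S)^{-\beta}]}=\frac{|S|\,a_y}{a(S)-1-\beta}$$

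if $a(S)>1+\beta$, and $d_y(\mu)=\infty$ otherwise. In both cases, for $y\notin S$,

$$d_y(\mu)\le1\iff a_y\le t(S):=\frac{a(S)-1-\beta}{|S|}. \tag{9}$$

**The support.** Let $S$ be the support of $\hat\mu$. By (9), $a_y\le t(S)$ outside $S$. Suppose that $a_y\le t(S)$ for some $y\in S$ as well. Then $|S|\ge2$ and $0<a_y\le t(S\setminus\{y\})$. So $\mathcal E$ has a finite minimum on the face $S\setminus\{y\}$, attained at some $\mu'$ with support $S'$.

By (9), the remaining vertices $x$ of that face have $a_x\le t(S')$. Averaging gives $t(S\setminus\{y\})\le t(S')$, and hence $a_y\le t(S')$. By (9) again, $\mu'$ is the minimizer on the face $S$. This contradicts $\hat\mu(y)>0$.

Thus $S=\{y:a_y>t(S)\}$ and $\sum_y(a_y-t(S))_+=1+\beta$. This is (5), with $\tau=t(S)/\alpha$.

**The distortion.** We have $a(S)>\beta$, since either $S=\mathcal Y$ or $t(S)>0$. Represent $P^S$ by gamma variables, and use $\Gamma(1+\beta)x^{-1-\beta}=\int_0^\infty s^\beta e^{-sx}ds$. The equations $d_y=1$ then say that $a_y\,\phi(\hat\mu(y))$ is constant on $S$, where

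$$\phi(v)=\int_0^\infty\frac{s^\beta}{1+sv}\prod_{x\in S}\big(1+s\hat\mu(x)\big)^{-a_x}\,ds .$$

Since $\phi$ is strictly decreasing, $\hat\mu(y)$ increases strictly with $a_y$. Since $v\phi(v)$ is strictly increasing, so does $\hat\mu(y)/a_y$.

For two patterns with $\alpha=1$, $\beta=0$ and $p^*(2)<1/2$, the integral is elementary. The odds $o=\hat\mu(2)/\hat\mu(1)<1$ solve $2o^{\,p^*(2)}=1+o$, which gives the value quoted in Results.

**The circuit.** With one input variable, $w\mapsto p(\cdot|w)$ is a submersion of $\mathcal H$ onto the open simplex. The critical points of $L_{\alpha,\beta}$ are therefore exactly the weights with $p(\cdot|w)=\hat\mu$. There are none if $\hat\mu$ lies on the boundary. The last two claims of Theorem 3 follow from Theorem 2(b). ∎

### Details to Temporal order can prevent convergence

**Proof of Theorem 4(a).** Sufficiency is Theorem 2(a). For necessity, rescale time so that $c=1$, and write $\langle\cdot\rangle$ for the mean under $p^*$. We are given $\partial\Psi/\partial f(y)=\mathbb E[\mathbf 1_{\{y(0)=y\}}/P_0(f)]$. The second and third derivatives of $\Psi$ at $f=1$ are symmetric, so the forms

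$$\mathbb E[v_1(y(0))P_0(v_2)]\qquad\text{and}\qquad\mathbb E[v_1(y(0))P_0(v_2)P_0(v_3)]$$

are symmetric. The first equals $\langle v_2\,(\mathrm{Id}-Q)^{-1}v_1\rangle$, so $Q$ is self-adjoint in $L^2(p^*)$.

Take mean-zero eigenfunctions, $(\mathrm{Id}-Q)v_j=s_jv_j$ with $s_j>1$. Ordering the two integration times shows that the second form equals

$$\frac{\langle v_1v_2v_3\rangle}{1+s_1}\Big(\frac1{s_2}+\frac1{s_3}\Big).$$

Symmetry in the first two arguments gives $\langle v_1v_2v_3\rangle(s_2-s_1)(s_1s_2-s_3)=0$. If the $s_j$ are not all equal, label the smallest $s_1$ and the largest $s_2$. The last two factors are then positive, so $\langle v_1v_2v_3\rangle=0$.

Suppose that $v$ and $v'$ are nonzero mean-zero eigenfunctions with different eigenvalues. Then $vv'$ is orthogonal to the constants and to all mean-zero eigenfunctions, so $vv'=0$. On the other hand, $v^2-\langle v^2\rangle$ lies in the eigenspace of $v$, and likewise for $v'$. Hence $\langle v^2v'^2\rangle=\langle v^2\rangle\langle v'^2\rangle>0$, a contradiction. So $Q=-\rho\,\mathrm{Id}$ on mean-zero functions, which is the memoryless generator. ∎

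**Proof of Theorem 4(b).** Let $(a,b)\in\{\pm1\}^2$, and let the six variables be three copies of $a$ and three copies of $b$. Let $p^*$ be uniform, and put

$$Qv(a,b)=c\alpha\big[\langle v\rangle-v(a,b)\big]+c\varepsilon\big[v(-b,a)-v(a,b)\big].$$

This is a memoryless input with occasional quarter turns.

By (8), $\frac d{dt}e^{w_i}=\nu(y_i)-e^{w_i}$ and $\frac d{dt}e^{w_0}=1-e^{w_0}$. Collect the normalization defects and the differences of $e^{w_i}$ between copies in a vector $\xi$. Then $\dot\xi=-\xi$.

On the plane $\xi=0$, write the learned means of $a$ and $b$ as $x_j=\tanh\theta_j$, $j=1,2$. There $f\propto e^u$ with $u=3(\theta_1a+\theta_2b)$. Identify $\mathbb R^2$ with $\mathbb C$ and put $\zeta=a+ib$. The dynamics is

$$\dot x=\nu_f(\zeta)-x=\lambda x+\mathcal N(x).$$

By symmetry the field is odd, so $\mathcal N(x)=O(|x|^3)$.

*Linear part.* We have $Q\zeta=-c\chi\zeta$ with $\chi=\alpha+\varepsilon-i\varepsilon$. To first order,

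$$\nu_f(\zeta)=\langle\zeta u\rangle-\mathbb E[\zeta(y(0))P_0(u)]=3\theta\Big(1-\frac1{1+\chi}\Big).$$

Therefore

$$\lambda=2-\frac3{1+\chi},\qquad \operatorname{Im}\lambda=-\frac{3\varepsilon}{|1+\chi|^2}.$$

In particular, $\lambda=0$ at $(\alpha,\varepsilon)=(1/2,0)$.

*Cubic part.* At $\varepsilon=0$, Theorem 2(a) gives $\dot x=\frac13\nabla_\theta L_{\alpha,0}$, where

$$L_{\alpha,0}=\mathbb E\log P(e^u)-3\sum_j\log(2\cosh\theta_j).$$

The quartic term of $\mathbb E\log P(e^u)$ is $1/24$ times the expected fourth cumulant of $u$ under $P$. Let $X_1,\dots,X_4$ be the values of $u$ at conditionally independent samples from $P$. That expected cumulant is

$$\mathbb E\big[X_1^4-4X_1^3X_2-3X_1^2X_2^2+12X_1^2X_2X_3-6X_1X_2X_3X_4\big].$$

Put $m_j=\langle u^j\rangle$. The Pólya urn description of these samples gives the five moments, in order, as

$$m_4,\quad\frac{m_4}{\alpha+1},\quad\frac{m_4+\alpha m_2^2}{\alpha+1},\quad\frac{2m_4+\alpha m_2^2}{(\alpha+1)(\alpha+2)},\quad\frac{6m_4+3\alpha m_2^2}{(\alpha+1)(\alpha+2)(\alpha+3)} .$$

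At $\alpha=1/2$ the combination equals $-(m_4+9m_2^2)/105$. Since $m_4\ge m_2^2=81|\theta|^4$, the quartic term of $L_{1/2,0}$ is at most $(-\frac9{28}+\frac14)|\theta|^4=-\frac1{14}|\theta|^4$. Its quadratic term vanishes. Euler's identity for homogeneous polynomials now gives

$$x\cdot\mathcal N(x)\le-\tfrac2{21}|x|^4+O(|x|^6).$$

The cubic coefficients of $\mathcal N$ are combinations of moments of $(y(0),P_0)$, so they are continuous in $(\alpha,\varepsilon)$. The remainders are uniformly bounded. On a fixed disc around $x=0$, for all parameters near $(1/2,0)$, we thus have

$$x\cdot\mathcal N(x)\le-\tfrac1{20}|x|^4,\qquad|\mathcal N(x)|\le C|x|^3 .$$

*A trapping annulus.* Fix a small $\varepsilon>0$. Since $\partial_\alpha\operatorname{Re}\lambda>0$ at $(1/2,0)$, we can choose $\alpha$ near $1/2$ so that $\operatorname{Re}\lambda$ is positive and arbitrarily small, while $\operatorname{Im}\lambda$ stays away from zero. The field then points inward on the circle $|x|^2=40\operatorname{Re}\lambda$ and outward on a much smaller circle. Between them, the angular velocity $\operatorname{Im}\lambda+O(|x|^2)$ does not vanish. By the Poincaré–Bendixson theorem, the annulus contains a nonconstant periodic orbit.

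The product of this annulus with a small ball in $\xi$ is a set $W$ as in Lemma 1(ii). It has a neighborhood $W'$ whose closure contains no zero of $F$. By Lemmas 1(ii) and 2, weights started in $W$ stay in $W'$ with probability at least $1-C\|\eta\|$. On that event they almost surely do not converge, since by Lemma 1(i) a limit would be a zero of $F$. ∎

### Details to Spike times suffice to remove the bias

Let $\mathcal Z$ be the space of functions with $p^*$-mean zero. We regard $Q$ as an operator on $\mathcal Z$, where all its eigenvalues have negative real part. Put $y_n=y(t_n)$, $F_*(w)=p^*(h_w)$ and $\tilde h_w=h_w-F_*(w)$.

**A telescoping identity.** Suppose that adapted, uniformly bounded operators $\Phi_n$ on $\mathcal Z$ satisfy

$$\Phi_n=e^{-D_nQ}\,\Phi_{n-1}-g_n\,\mathrm{Id}. \tag{10}$$

Put $\psi_n(w)=(\Phi_n\tilde h_w)(y_n)$. With $w=w^{(n-1)}$, we obtain

$$g_n\big(\Delta w-F_*(w)\big)=M_n+\psi_{n-1}(w)-\psi_n(w),$$

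where

$$M_n=g_n\big(\Delta w-h_w(y_n)\big)+\big[(e^{-D_nQ}\Phi_{n-1}\tilde h_w)(y_n)-(\Phi_{n-1}\tilde h_w)(y_{n-1})\big].$$

The first term has conditional mean zero, because the firing neuron is drawn from $q(y_n)$. For $v\in\mathcal Z$ known at time $t_{n-1}$, the process $s\mapsto(e^{-sQ}v)(y(t_{n-1}+s))$ is a martingale. Optional stopping shows that the bracket also has conditional mean zero. It is justified by domination by a multiple of $e^{\rho D_n}$ in case (a), and by the boundedness of $D_n$ in case (c).

In both cases Lemma 2 applies, after projecting $w$ onto $B$ in $\psi_n$ as before. The weights thus follow the field $F_*$ with steps $\gamma_n=\eta_ng_n$ and a convergent error series. On the event that the weights stay bounded, $\sum\gamma_n^2<\infty$ almost surely. If also $\sum\gamma_n=\infty$, Lemma 3 with $\Psi(f)=p^*(\log f)$ gives convergence to the critical set of $L$. It remains to construct $\Phi_n$ and check this divergence.

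**Proof of Theorem 5(a).** Here $Q=-\rho\,\mathrm{Id}$, so (10) holds with $\Phi_n=\mathrm{Id}$ and the gate (6). Moreover $\sum\gamma_n\ge\rho\sum\eta_nD_n=\infty$. ∎

**Proof of Theorem 5(b).** Fix a pattern $a$ and times $s,t>0$. Let $D_{n+1}=t$ if $y_n=a$, and $D_{n+1}=s$ otherwise. The chain $y_n$ is irreducible. Write its invariant law as $\pi_a\delta_a+\pi'$, with $\pi_a>0$ and $\pi'(a)=0$. As identities between functionals on $\mathcal Z$, invariance and the assumed limit read

$$\pi_a\delta_a(\mathrm{Id}-e^{tQ})+\pi'(\mathrm{Id}-e^{sQ})=0,\qquad g(t)\,\pi_a\delta_ae^{tQ}+g(s)\,\pi'e^{sQ}=0 .$$

Eliminate $\pi'$. Since $a$ is arbitrary, this gives

$$g(t)\,(e^{-sQ}-\mathrm{Id})=g(s)\,(e^{-tQ}-\mathrm{Id}).$$

All the operators $e^{-tQ}-\mathrm{Id}$ therefore lie on one line through the origin. So do their first two derivatives at zero, $-Q$ and $Q^2$. As $Q$ is invertible on $\mathcal Z$, it equals $-\rho\,\mathrm{Id}$ for some $\rho>0$. Hence $g(t)\propto e^{\rho t}-1$. ∎

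**Proof of Theorem 5(c).** Let $\mathcal A$ be the algebra of real polynomials in $Q$ on $\mathcal Z$. It is determined by the minimal polynomial of $Q$. For $D_*$ outside a discrete set, the map $z\mapsto e^{-D_*z}$ is injective on the spectrum of $Q$. Its derivative does not vanish, so $Q$ is a polynomial in $S=e^{-D_*Q}$. Thus $\mathrm{Id},S,S^2,\dots$ span $\mathcal A$.

The pole-placement theorem [21] states that if $v$ is a cyclic vector of a real linear map $T$, then $x\mapsto Tx-\ell(x)v$ can be given any real characteristic polynomial by a suitable linear functional $\ell$. Choose $\ell$ so that

$$\Lambda\Phi=S\Phi-\ell(\Phi)\,\mathrm{Id}$$

is nilpotent on $\mathcal A$, and choose a norm on $\mathcal A$ with $\|\Lambda\|\le1/2$. Put $\Phi_0=\Phi_*:=(S-\mathrm{Id})^{-1}$. Define

$$g_n=1+\ell(\Phi_{n-1}-\Phi_*),$$

and define $\Phi_n$ by (10). Since $S\Phi_*-\mathrm{Id}=\Phi_*$,

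$$\Phi_n-\Phi_*=\Lambda(\Phi_{n-1}-\Phi_*)+(e^{-D_nQ}-S)\Phi_{n-1}.$$

Hence $x_n=\|\Phi_n-\Phi_*\|$ satisfies $x_n\le x_{n-1}/2+C\varepsilon(1+x_{n-1})$. If $C\varepsilon\le1/4$, induction gives $x_n\le4C\varepsilon$. For small $\varepsilon$, the operators $\Phi_n$ are therefore uniformly bounded and $g_n\in[1/2,3/2]$. In particular $\sum\gamma_n=\infty$. ∎

## References

1. Nessler B, Pfeiffer M, Buesing L, Maass W (2013) Bayesian computation emerges in generic cortical microcircuits through spike-timing-dependent plasticity. PLoS Comput Biol 9: e1003037.
2. Isham V, Westcott M (1979) A self-correcting point process. Stochastic Process Appl 8: 335–347.
3. Carlson BC (1965) A hypergeometric mean value. Proc Amer Math Soc 16: 759–766.
4. Sethuraman J (1994) A constructive definition of Dirichlet priors. Statistica Sinica 4: 639–650.
5. Cifarelli DM, Regazzini E (1990) Distribution functions of means of a Dirichlet process. Ann Statist 18: 429–442.
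6. Habenschuss S, Puhr H, Maass W (2013) Emergence of optimal decoding of population codes through STDP. Neural Comput 25: 1371–1407.
7. Kappel D, Nessler B, Maass W (2014) STDP installs in winner-take-all circuits an online approximation to hidden Markov model learning. PLoS Comput Biol 10: e1003511.
8. Kappel D, Habenschuss S, Legenstein R, Maass W (2015) Network plasticity as Bayesian inference. PLoS Comput Biol 11: e1004485.
9. Moraitis T, et al. (2021) SoftHebb: Bayesian inference in unsupervised Hebbian soft winner-take-all networks. arXiv:2107.05747.
10. Bill J, Buesing L, Habenschuss S, Nessler B, Maass W, Legenstein R (2015) Distributed Bayesian computation and self-organized learning in sheets of spiking neurons with local lateral inhibition. PLoS ONE 10: e0134356.
11. Legenstein R, Jonke Z, Habenschuss S, Maass W (2017) A probabilistic model for learning in cortical microcircuit motifs with data-based divisive inhibition. arXiv:1707.05182.
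12. Naud R, Gerstner W (2012) Coding and decoding with adapting neurons: a population approach to the peri-stimulus time histogram. PLoS Comput Biol 8: e1002711.
13. Shoval O, Goentoro L, Hart Y, Mayo A, Sontag E, Alon U (2010) Fold-change detection and scalar symmetry of sensory input fields. Proc Natl Acad Sci USA 107: 15995–16000.
14. Bouguet F, Cloez B (2017) Fluctuations of the empirical measure of freezing Markov chains. arXiv:1705.02121.
15. Cover TM, Thomas JA (2006) Elements of Information Theory, 2nd edition, chapter 16. Wiley.
16. Duffie D, Glynn P (2004) Estimation of continuous-time Markov processes sampled at random time intervals. Econometrica 72: 1773–1808.
17. Benveniste A, Métivier M, Priouret P (1990) Adaptive Algorithms and Stochastic Approximations. Springer.
18. Froemke RC, Dan Y (2002) Spike-timing-dependent synaptic modification induced by natural spike trains. Nature 416: 433–438.
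19. Benaïm M (1999) Dynamics of stochastic approximation algorithms. In: Séminaire de Probabilités XXXIII, Lecture Notes in Mathematics 1709. Springer. pp. 1–68.
20. Hairer M, Mattingly JC (2011) Yet another look at Harris' ergodic theorem for Markov chains. In: Seminar on Stochastic Analysis, Random Fields and Applications VI. Birkhäuser. pp. 109–117.
21. Sontag ED (1998) Mathematical Control Theory, 2nd edition, chapter 5. Springer.
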